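\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[A Malcev theorem for affiliated operators]{A Malcev theorem for affiliated operators, and the limits of the Lie algebra rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 {\it Mathematics Subject Classification.} 22E65, 46L51, 47A55, 81Q93, 93B05}
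\thanks{{\it Key words and phrases:} Bilinear control systems, affiliated operators, finite von Neumann algebras, dynamical Lie algebra, spectral averaging}

\begin{abstract}
Consider a bilinear control system whose Hamiltonians are affiliated with a finite von Neumann algebra on a separable Hilbert space. We prove, with no integrability assumption, that the closed Lie algebra $\fr{l}$ which they generate and the Lie algebra $\fr{g}$ of the closed dynamical group have the same closed derived algebra. Hence the Lie algebra rank condition is necessary for approximate controllability in algebras of type ${\rm II}_{1}$. For drifts with pure-point spectrum we obtain an exact controllability criterion in any such finite algebra. The equality $\fr{l} = \fr{g}$ stated by Giannakis and Hoefer can fail with any finite codimension, or with infinite codimension, even when $\fr{l}$ is topologically simple. The main tool is a sharp spectral averaging inequality for indefinite perturbations. It shows that, for skew-adjoint affiliated $a, b$, the commutator series for $e^{a}be^{-a}$ converges in measure once $a$ is replaced by $a+\lambda b$, for almost every real $\lambda$. At $\lambda = 0$, convergence holds if the tail of $b$ is $o(\log\log s/\log s)$, and may fail if it is $O(\log\log s/\log s)$.
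\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Controllability and the dynamical Lie algebra}
A closed quantum system with drift $V_{0}$ and control Hamiltonians $V_{1}, \hdots, V_{N}$ evolves under $V_{0}+\sum_{j}u_{j}(t)V_{j}$, where the real functions $u_{j}$ may be chosen freely. In dimension $n$, every unitary can be implemented precisely when $iV_{0}, \hdots, iV_{N}$ generate $\fr{u}(n)$. This is the Lie Algebra Rank Condition (LARC); see \cite{js}. It is less obvious that LARC is needed if unitaries are only to be approximated, since the Lie algebra of a group may grow when we pass to its closure. A theorem of Malcev limits this growth: an analytic subgroup of a Lie group and its closure have the same derived algebra (see \cite{malcev} or \cite[Chapter III, \S 9]{bourbaki}).

Giannakis and Hoefer \cite{gh} recently proposed an infinite-dimensional framework in which the $V_{j}$ are arbitrary self-adjoint operators affiliated with a finite von Neumann algebra $\cl{M}$. By work of Ando and Matsuzawa \cite{am}, such a system has two natural Lie algebras. The first is the closed Lie algebra $\fr{l}$ generated by the $iV_{j}$, which is found by computing commutators. The second is the Lie algebra $\fr{g} \supseteq \fr{l}$ of the strongly closed group $\cl{G}$ generated by the dynamics. It is stated in \cite[Theorem 4.13]{gh} that $\fr{l} = \fr{g}$. From this it is deduced in \cite[Corollary 4.15]{gh} that, for a drift with pure-point spectrum, approximate controllability is equivalent to $\fr{l} = \fr{u}(\cl{M})$.

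The argument in \cite{gh} relies on the inclusion $\cl{G} \subseteq e^{\fr{l}}$. Both this inclusion and the equality $\fr{l} = \fr{g}$ fail for an irrational winding: if $p$ is a non-trivial projection, $V_{0} = p+\sqrt{2}p^{\perp}$ and the controls vanish, then $\fr{l}$ is a line while $\cl{G}$ is a $2$-torus. This leaves open how much of $\fr{g}$ is visible to commutators. In particular, it leaves open whether a system on a ${\rm II}_{1}$ factor can be controllable without satisfying LARC.

Our main result, Theorem \ref{thm:malcev}, is a lower bound for $\fr{l}$ which holds for all affiliated Hamiltonians:
\begin{gather}\label{eqn:main}
    \overline{[\fr{g}, \fr{g}]} = \overline{[\fr{l}, \fr{l}]} \subseteq \fr{l} \subseteq \fr{g}.
\end{gather}
It leads to a necessary and sufficient condition for $\cl{G} = U(\cl{M})$ (Theorem \ref{thm:criterion}), and determines the range of validity of \cite[Corollary 4.15]{gh}. That equivalence is true when the type I summand of $\cl{M}$ is zero or a single matrix algebra. It is false for every other $\cl{M}$ which admits a controllable system with pure-point drift (Corollary \ref{cor:larc}).

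In finite dimensions, a simple Lie subalgebra of $\fr{u}(n)$ generates a compact group, and so $\fr{l} = \fr{g}$ whenever $\fr{l}$ is simple. No such improvement of (\ref{eqn:main}) is possible here. In every ${\rm II}_{1}$ factor we find two bounded Hamiltonians, the drift having pure-point spectrum, for which $\fr{l}$ is topologically simple and $\fr{g}/\fr{l}$ has any prescribed finite dimension, or is infinite-dimensional (Example \ref{ex:fermions}).

\subsection{Commutator series and spectral averaging}
The usual proof of Malcev's theorem begins with the expansion
\begin{gather}\label{eqn:hadamard}
    e^{a}be^{-a} = \sum_{n=0}^{\infty}\frac{1}{n!}\ad_{a}^{n}(b), \;\;\;\; \ad_{a}(b) = [a, b].
\end{gather}
For bounded operators this converges in norm, which is the basis of Banach--Lie approaches to quantum control such as \cite{keyl}. For affiliated operators the relevant topology is convergence in measure, which in general is not locally convex. An unbounded $a$ can be handled by compressing with its spectral projections, a device used for the Heisenberg relation in \cite{kl}. An unbounded $b$ is a real obstruction. For skew-adjoint $a, b$ we show that (\ref{eqn:hadamard}) holds if the spectral projection of $|b|$ on $(s, \infty)$ has trace $o(\log\log s/\log s)$, and that this rate is optimal. For heavier tails, $e^{a}be^{-a}$ need not even lie in the closed span of the operators $\ad_{a}^{n}(b)$. Thus no method of summing (\ref{eqn:hadamard}) can prove (\ref{eqn:main}).

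We instead use the fact that in a Lie algebra one may add a small multiple of $b$ to $a$. The bounded spectral subspaces of $a+\lambda b$ then tend to avoid the directions in which $b$ is large. This is made precise by the inequality
\begin{gather}\label{eqn:averaging}
    \int_{\bb{R}}\big\|(A+\lambda B+i)^{-1}B(A+\lambda B+i)^{-1}\big\|_{1}\,d\lambda \leq \pi\rk(B),
\end{gather}
valid for all self-adjoint affiliated $A, B$, where $\rk(B) \leq 1$ is the trace of the support of $B$. Averaging over a coupling constant is a classical idea for positive or trace-class perturbations (see \cite{bs, gmn}). In (\ref{eqn:averaging}) the perturbation has no sign and no integrability, and we control a trace norm rather than a trace. The inequality is also an operator analogue of the Dolzhenko--Spijker bound for the length of a rational curve \cite{spijker}. Our proof borrows from the theory of Hankel operators \cite[Chapter 6]{peller} the idea of comparing the rank and the trace norm of a kernel of divided differences.

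\subsection{Contents}
Section \ref{sec:preliminaries} fixes notation and states the results we use. In Section \ref{sec:averaging} we prove (\ref{eqn:averaging}) and apply it to the commutator series. In Section \ref{sec:lie} we prove (\ref{eqn:main}) and the controllability criteria. Section \ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:preliminaries}
Throughout, $\cl{M}$ is a finite von Neumann algebra on a separable Hilbert space, and $\tau$ is a faithful normal tracial state on $\cl{M}$. We refer to \cite{kr} for the type decomposition, the center-valued trace, and the Dixmier approximation theorem.

\subsection{Traces and affiliated operators}
Let $L^{0}(\cl{M})$ be the $*$-algebra of closed, densely-defined operators affiliated with $\cl{M}$. Sums and products are always taken in this algebra. For $x \in L^{0}(\cl{M})$ and $s \geq 0$, set
\begin{gather*}
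    d_{s}(x) := \tau\big(1_{(s, \infty)}(|x|)\big), \;\;\;\; \rk(x) := d_{0}(x), \;\;\;\; \|x\|_{1} := \tau(|x|) \in [0, \infty].
\end{gather*}
We say $x_{n} \rightarrow x$ \textit{in measure} if $d_{s}(x_{n}-x) \rightarrow 0$ for every $s > 0$. This makes $L^{0}(\cl{M})$ a complete metrizable topological $*$-algebra. The measure topology agrees with the strong resolvent topology \cite[Section 3]{am}, and on $U(\cl{M})$ with the strong operator topology. Limits and closures refer to this topology unless another is named.

The following standard estimates hold for any finite trace, normalized or not (see \cite{fk}):
\begin{gather*}
    d_{s+t}(x+y) \leq d_{s}(x)+d_{t}(y), \;\;\;\; s\,d_{s}(x) \leq \|x\|_{1}, \;\;\;\; \rk(xyz) \leq \rk(y).
\end{gather*}
If $x$ is bounded, then $\|x\|_{1} \leq \rk(x)\|x\|$. If $e$ is a projection, then $d_{s}(exe) \leq d_{s}(x)$ and $\rk(x-exe) \leq 2\tau(e^{\perp})$. Finally, $\|\cdot\|_{1}$ is lower semicontinuous for convergence in measure \cite[Theorem 3.5]{fk}.

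\subsection{Lie algebras and control systems}
Let $\fr{u}(\cl{M})$ be the real Lie algebra of skew-adjoint elements of $L^{0}(\cl{M})$. For a closed Lie subalgebra $\fr{h}$, we write $D\fr{h} := \overline{[\fr{h}, \fr{h}]}$ for the closed linear span of its commutators.

\begin{theorem}[{\cite[Section 3 and Theorem 4.6]{am}}]\label{thm:am}
The exponential map $\fr{u}(\cl{M}) \rightarrow U(\cl{M})$ is continuous. If $G \subseteq U(\cl{M})$ is a closed subgroup, then
\begin{gather*}
    {\rm Lie}(G) := \{a \in \fr{u}(\cl{M}): \; e^{ta} \in G \text{ for all } t \in \bb{R}\}
\end{gather*}
is a closed Lie subalgebra of $\fr{u}(\cl{M})$.
\end{theorem}

For $a \in \fr{u}(\cl{M})$, the functional calculus gives $(e^{ta}-1)/t \rightarrow a$ as $t \rightarrow 0$. By continuity of multiplication,
\begin{gather}\label{eqn:derivative}
    [a, x] = \lim_{t\rightarrow 0}\frac{e^{ta}xe^{-ta}-x}{t}, \;\;\;\; x \in L^{0}(\cl{M}).
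\end{gather}

The next definition follows \cite[Section 4]{gh}.

\begin{definition}\label{def:system}
\rm Let $V_{0}, \hdots, V_{N} \in L^{0}(\cl{M})$ be self-adjoint, and put $V(y) = V_{0}+\sum_{j=1}^{N}y_{j}V_{j}$ for $y \in \bb{R}^{N}$. We denote by
\begin{itemize}
    \item[(i)] $\cl{R}$ the closed semigroup generated by the unitaries $e^{itV(y)}$, for $t > 0$ and $y \in \bb{R}^{N}$;
    \item[(ii)] $\cl{G}$ the closed group generated by the same unitaries, and $\fr{g} := {\rm Lie}(\cl{G})$;
    \item[(iii)] $\fr{l}$ the closed real Lie algebra generated by $iV_{0}, \hdots, iV_{N}$.
\end{itemize}
The system is \textit{strongly $\cl{M}$-controllable} (or approximately controllable) if $\cl{R} = U(\cl{M})$. It satisfies \textit{LARC} if $\fr{l} = \fr{u}(\cl{M})$.
\end{definition}

Theorem \ref{thm:am} gives $\fr{l} \subseteq \fr{g}$. Therefore $\cl{G}$ is also the closed group generated by $e^{\fr{l}}$. We need one result from \cite{gh}, whose proof uses only recurrence and the Trotter formula (compare \cite[Proposition 3.2]{keyl}).

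\begin{proposition}[{\cite[Proposition 4.7]{gh}}]\label{prop:recurrence}
If $V_{0}$ has pure-point spectrum, then $\cl{R} = \cl{G}$.
\end{proposition}

\section{Spectral averaging and the commutator series}\label{sec:averaging}
This section contains the analytic part of the argument. We begin with the averaging inequality.

\begin{theorem}\label{thm:averaging}
Let $A, B \in L^{0}(\cl{M})$ be self-adjoint, and set $R(\lambda) = (A+\lambda B+i)^{-1}$. Then
\begin{gather*}
    \int_{\bb{R}}\|R(\lambda)BR(\lambda)\|_{1}\,d\lambda \leq \pi\rk(B),
\end{gather*}
with equality when $A = 0$.
\end{theorem}
\begin{proof}
For $\lambda, \mu \in \bb{R}$, the identity
\begin{gather}\label{eqn:resolvent}
    R(\lambda)-R(\mu) = (\mu-\lambda)R(\lambda)BR(\mu)
\end{gather}
holds in $L^{0}(\cl{M})$. As $\|R(\lambda)\| \leq 1$, it shows that $R$ is continuous in measure. Set $S(\lambda) = R(\lambda)+i/2$. Since $|(t+i)^{-1}+i/2| = 1/2$ for real $t$, we have $\|S(\lambda)\| = 1/2$.

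Fix $\delta > 0$, $s \in \bb{R}$ and $n \in \bb{N}$. For $|j|, |k| \leq n$, put $\lambda_{j} = s+j\delta$ and $\mu_{k} = s+(k+\frac{1}{2})\delta$. Consider
\begin{gather*}
    K := \big[R(\lambda_{j})BR(\mu_{k})\big]_{j, k} \in M_{2n+1}(\cl{M}),
\end{gather*}
where $M_{2n+1}(\cl{M})$ carries the unnormalized trace $\Tr\otimes\tau$. As $K$ is the product of a column, the operator $B$, and a row, we have $\rk(K) \leq \rk(B)$. On the other hand, (\ref{eqn:resolvent}) gives
\begin{gather*}
    \delta K = {\rm diag}(S(\lambda_{j}))\,C-C\,{\rm diag}(S(\mu_{k})), \;\;\;\; C := \bigg[\frac{1}{k-j+1/2}\bigg]_{j, k}.
\end{gather*}
The numbers $(m+1/2)^{-1}$, $m \in \bb{Z}$, are the Fourier coefficients of $\theta \mapsto \pi ie^{-i\theta/2}$ on $[0, 2\pi)$. Hence the Toeplitz matrix $C$ has norm at most $\pi$, and $\|K\| \leq \pi/\delta$. Passing to the diagonal does not increase the trace norm, so
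\begin{gather*}
    \sum_{|j| \leq n}\|R(\lambda_{j})BR(\lambda_{j}+\delta/2)\|_{1} \leq \|K\|_{1} \leq \rk(K)\|K\| \leq \frac{\pi}{\delta}\rk(B).
\end{gather*}
Letting $n \rightarrow \infty$ and integrating over $s \in [0, \delta]$, we obtain
\begin{gather*}
    \int_{\bb{R}}\|R(\lambda)BR(\lambda+\delta/2)\|_{1}\,d\lambda \leq \pi\rk(B).
\end{gather*}
The integrands here and in the statement are lower semicontinuous, and so measurable. Now let $\delta \rightarrow 0$ along a sequence. Lower semicontinuity of $\|\cdot\|_{1}$ and Fatou's lemma give the inequality.

When $A = 0$, equality follows from $\int_{\bb{R}}|t|(1+\lambda^{2}t^{2})^{-1}d\lambda = \pi$ for $t \neq 0$.
\end{proof}

For $a \in \fr{u}(\cl{M})$ and $x \in L^{0}(\cl{M})$, denote the remainder of the commutator series by
\begin{gather*}
    \rho_{n}(a, x) := e^{a}xe^{-a}-\sum_{k=0}^{n}\frac{1}{k!}\ad_{a}^{k}(x).
\end{gather*}
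If $a$ is bounded, then $\ad_{a}$ has norm at most $2\|a\|$ and generates a group of isometries, both on $L^{1}(\cl{M}, \tau)$ and on $\cl{M}$. Taylor's formula then gives
\begin{gather}\label{eqn:taylor}
    \|\rho_{n}(a, x)\|_{p} \leq \frac{(2\|a\|)^{n+1}}{(n+1)!}\|x\|_{p}, \;\;\;\; p = 1, \infty.
\end{gather}

\begin{lemma}\label{lem:compression}
Let $a \in \fr{u}(\cl{M})$ and $x \in L^{0}(\cl{M})$, and set $e_{r} = 1_{[0, r]}(|a|)$. If $\rho_{n}(ae_{r}, e_{r}xe_{r}) \rightarrow 0$ for each $r > 0$, then $\rho_{n}(a, x) \rightarrow 0$.
\end{lemma}
\begin{proof}
Since $e_{r}$ commutes with $a$, we have $e_{r}\rho_{n}(a, x)e_{r} = \rho_{n}(ae_{r}, e_{r}xe_{r})$. Hence, for $s > 0$,
\begin{gather*}
    \limsup_{n\rightarrow \infty}d_{s}(\rho_{n}(a, x)) \leq 2\tau(e_{r}^{\perp}),
\end{gather*}
and the right-hand side tends to $0$ as $r \rightarrow \infty$.
\end{proof}

\begin{corollary}\label{cor:series}
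Let $a, b \in \fr{u}(\cl{M})$. For almost every $\lambda \in \bb{R}$, the operator $c = a+\lambda b$ satisfies
\begin{gather*}
    e^{tc}be^{-tc} = \sum_{n=0}^{\infty}\frac{t^{n}}{n!}\ad_{c}^{n}(b), \;\;\;\; t \in \bb{R}.
\end{gather*}
\end{corollary}
\begin{proof}
Put $h = -ic$. By Theorem \ref{thm:averaging}, applied to $-ia$ and $-ib$, the operator $w = (h+i)^{-1}b(h+i)^{-1}$ lies in $L^{1}(\cl{M}, \tau)$ for almost every $\lambda$. Fix such a $\lambda$. If $e$ is the spectral projection of $h$ for a bounded interval, then $e(h+i)$ is bounded, and so
\begin{gather*}
    ebe = e(h+i)\,w\,(h+i)e \in L^{1}(\cl{M}, \tau).
\end{gather*}
By (\ref{eqn:taylor}) and Lemma \ref{lem:compression}, $\rho_{n}(tc, b) \rightarrow 0$ for every $t \neq 0$. The case $t = 0$ is trivial.
\end{proof}

\begin{corollary}\label{cor:invariance}
Let $a, b \in \fr{u}(\cl{M})$. Let $E \subseteq \fr{u}(\cl{M})$ be a closed real subspace which contains $[a, b]$ and is invariant under both $\ad_{a}$ and $\ad_{b}$. Then $e^{a}be^{-a}-b \in E$.
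\end{corollary}
\begin{proof}
If $c = a+\lambda b$ and $n \geq 1$, then $\ad_{c}^{n}(b) = \ad_{c}^{n-1}([a, b]) \in E$. By Corollary \ref{cor:series}, $e^{c}be^{-c}-b \in E$ for almost every $\lambda$. Let $\lambda \rightarrow 0$ through such values, and use the continuity of the exponential map and of multiplication.
\end{proof}

The perturbation of $a$ can be omitted if the tail of $b$ is not too heavy. Example \ref{ex:series} shows that the following condition is optimal.

\begin{proposition}\label{prop:tail}
Let $b \in \fr{u}(\cl{M})$ satisfy $d_{s}(b) = o(\log\log s/\log s)$ as $s \rightarrow \infty$. Then {\rm (\ref{eqn:hadamard})} holds for every $a \in \fr{u}(\cl{M})$.
\end{proposition}
\begin{proof}
Compressions of $b$ satisfy the same hypothesis, so by Lemma \ref{lem:compression} we may assume $a$ is bounded. Let $s_{n} = \sqrt{n!}$, so that $\log\log s_{n}/\log s_{n} \sim 2/n$. By the functional calculus, $b = b_{n}+b_{n}'$ with $\|b_{n}\| \leq s_{n}$ and $\rk(b_{n}') = d_{s_{n}}(b) = o(1/n)$.

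By (\ref{eqn:taylor}), $\|\rho_{n}(a, b_{n})\| \rightarrow 0$. Expanding the commutators and collecting the powers of $a$ on the left, we have
\begin{gather*}
    \rho_{n}(a, b_{n}') = e^{a}b_{n}'e^{-a}-\sum_{j=0}^{n}a^{j}b_{n}'P_{j, n}(a)
\end{gather*}
for suitable polynomials $P_{j, n}$. This operator has rank at most $(n+2)\rk(b_{n}')$, which tends to $0$.
\end{proof}

\section{The dynamical Lie algebra and controllability}\label{sec:lie}
We now prove (\ref{eqn:main}), and use it to decide when the dynamical group is all of $U(\cl{M})$.

\subsection{The derived algebra}
The following theorem does not require $\fr{l}$ to be finitely generated. It applies in particular to every system as in Definition \ref{def:system}.

\begin{theorem}\label{thm:malcev}
Let $\fr{l} \subseteq \fr{u}(\cl{M})$ be a closed real Lie subalgebra, let $\cl{G}$ be the closed group generated by $e^{\fr{l}}$, and let $\fr{g} = {\rm Lie}(\cl{G})$. Then:
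\begin{itemize}
    \item[(i)] every closed ideal of $\fr{l}$, including $\fr{l}$ itself, is invariant under conjugation by $\cl{G}$ and is an ideal of $\fr{g}$;
    \item[(ii)] $uxu^{*}-x \in D\fr{l}$ for all $u \in \cl{G}$ and $x \in \fr{g}$;
    \item[(iii)] $D\fr{g} = D\fr{l}$. In particular, $\fr{g}/\fr{l}$ is abelian.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\fr{i}$ be a closed ideal of $\fr{l}$. For $a \in \fr{l}$ and $b \in \fr{i}$, Corollary \ref{cor:invariance} with $E = \fr{i}$ gives $e^{a}be^{-a} \in \fr{i}$. Products of such exponentials are dense in $\cl{G}$, so $u\fr{i}u^{*} \subseteq \fr{i}$ for all $u \in \cl{G}$. By (\ref{eqn:derivative}), $[\fr{g}, \fr{i}] \subseteq \fr{i}$.

(ii) By (i), the closed ideal $D\fr{l}$ is invariant under $\cl{G}$. Hence, for each $x \in \fr{g}$, the set
\begin{gather*}
    \cl{G}_{x} := \{u \in \cl{G}: \; uxu^{*}-x \in D\fr{l}\}
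\end{gather*}
is the stabilizer of the coset $x+D\fr{l}$, and so is a closed subgroup of $\cl{G}$. It suffices to show that it contains $e^{\fr{l}}$.

Suppose first that $x \in \fr{l}$. For $a \in \fr{l}$, Corollary \ref{cor:invariance} applies to the pair $a, x$ with $E = D\fr{l}$, and gives $e^{a} \in \cl{G}_{x}$. Thus $\cl{G}_{x} = \cl{G}$. Differentiating along one-parameter subgroups of $\cl{G}$ as in (\ref{eqn:derivative}), we obtain
\begin{gather}\label{eqn:mixed}
    [\fr{g}, \fr{l}] \subseteq D\fr{l}.
\end{gather}

Now let $x \in \fr{g}$ and $a \in \fr{l}$. By (\ref{eqn:mixed}), the space $D\fr{l}$ contains $[a, x]$ and is invariant under both $\ad_{a}$ and $\ad_{x}$. A second application of Corollary \ref{cor:invariance} gives $e^{a} \in \cl{G}_{x}$, as required.

(iii) By (ii) and (\ref{eqn:derivative}), $[\fr{g}, \fr{g}] \subseteq D\fr{l}$. The inclusion $D\fr{l} \subseteq D\fr{g}$ holds since $\fr{l} \subseteq \fr{g}$.
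\end{proof}

\subsection{The rank condition}
Write $\cl{M} = \cl{M}_{\rm I}\oplus\cl{M}_{\rm II}$ for the type decomposition, and let $\cl{Z} = L^{\infty}(\Omega, \nu)$ be the center of $\cl{M}_{\rm I}$, with $\nu$ the finite measure induced by $\tau$. Elements of $L^{0}(\cl{M}_{\rm I})$ are measurable fields of matrices $x(\omega) \in M_{n(\omega)}(\bb{C})$, and $x_{k} \rightarrow 0$ exactly when $\|x_{k}(\cdot)\| \rightarrow 0$ in $\nu$-measure. Taking the trace or determinant of the type I component fiber by fiber therefore defines continuous surjections
\begin{gather*}
    \Tr_{\cl{Z}}: L^{0}(\cl{M}) \rightarrow L^{0}(\cl{Z}), \;\;\;\; \det: U(\cl{M}) \rightarrow U(\cl{Z}),
\end{gather*}
with $\det(e^{a}) = e^{\Tr_{\cl{Z}}a}$ for $a \in \fr{u}(\cl{M})$. We set
\begin{gather*}
    \fr{su}(\cl{M}) := \{a \in \fr{u}(\cl{M}): \; \Tr_{\cl{Z}}a = 0\}.
\end{gather*}
If $\cl{M}$ is of type ${\rm II}_{1}$, then $\cl{Z} = 0$ and $\fr{su}(\cl{M}) = \fr{u}(\cl{M})$.

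\begin{lemma}\label{lem:derived}
We have $D\fr{u}(\cl{M}) = \fr{su}(\cl{M})$.
\end{lemma}
\begin{proof}
As $\Tr_{\cl{Z}}$ is continuous and vanishes on commutators, $D\fr{u}(\cl{M}) \subseteq \fr{su}(\cl{M})$. For the converse, let $T$ be the normalized center-valued trace of $\cl{M}$. Theorem \ref{thm:malcev}(ii) for $\fr{l} = \fr{u}(\cl{M})$, together with the Dixmier approximation theorem, gives
\begin{gather}\label{eqn:dixmier}
    x-T(x) \in D\fr{u}(\cl{M}), \;\;\;\; x \in \fr{u}(\cl{M})\cap\cl{M}.
\end{gather}
Any $x \in \fr{su}(\cl{M}_{\rm I})$ is the limit of the bounded trace-zero fields $x1_{\{\|x(\cdot)\| \leq k\}}$, and so lies in $D\fr{u}(\cl{M})$.

In $\cl{M}_{\rm II}$, choose projections $p_{k}$ of center-valued trace $1/k$. If $z \in \cl{M}_{\rm II}$ is central and skew-adjoint, then $z-kzp_{k} \in D\fr{u}(\cl{M})$ by (\ref{eqn:dixmier}), and these operators converge to $z$ in measure. So $z \in D\fr{u}(\cl{M})$. By (\ref{eqn:dixmier}) again, $D\fr{u}(\cl{M})$ contains all bounded elements of $\fr{u}(\cl{M}_{\rm II})$, and these are dense in $\fr{u}(\cl{M}_{\rm II})$.
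\end{proof}

\begin{theorem}\label{thm:criterion}
Let $V_{0}, \hdots, V_{N} \in L^{0}(\cl{M})$ be self-adjoint. Then $\cl{G} = U(\cl{M})$ if and only if both of the following hold:
\begin{itemize}
    \item[(i)] $\fr{su}(\cl{M}) \subseteq \fr{l}$;
    \item[(ii)] the group $\Gamma = \big\{\exp\big(i\sum_{j=0}^{N}t_{j}\Tr_{\cl{Z}}V_{j}\big): \; t \in \bb{R}^{N+1}\big\}$ is dense in $U(\cl{Z})$ (a void condition if $\cl{Z} = 0$).
\end{itemize}
These conditions are necessary for strong $\cl{M}$-controllability. They are also sufficient if $V_{0}$ has pure-point spectrum.
\end{theorem}
\begin{proof}
Note that $\Gamma \subseteq \det(\cl{G}) \subseteq \overline{\Gamma}$. If $\cl{G} = U(\cl{M})$, this gives (ii). Theorem \ref{thm:malcev} and Lemma \ref{lem:derived} give $D\fr{l} = D\fr{u}(\cl{M}) = \fr{su}(\cl{M})$, and hence (i).

Conversely, assume (i) and (ii). A unitary of determinant $1$ has a logarithm in $\fr{su}(\cl{M})$. Indeed, on $\cl{M}_{\rm II}$ we may take any Borel logarithm, and on $\cl{M}_{\rm I}$ we diagonalize measurably and choose arguments of the eigenvalues which sum to zero. So (i) implies $\ker(\det) \subseteq \cl{G}$.

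Let $p \in \cl{M}_{\rm I}$ be a projection of rank one in every fiber. Then $\sigma(w) = wp+p^{\perp}$ defines a continuous homomorphism $U(\cl{Z}) \rightarrow U(\cl{M})$ with $\det\sigma(w) = w$. Given $u \in U(\cl{M})$, use (ii) to find $u_{k} \in \cl{G}$ with $\det u_{k} \rightarrow \det u$. The unitary $u\,\sigma(\det(u^{*}u_{k}))$ has the same determinant as $u_{k}$, and so lies in $\cl{G}$. It converges to $u$, whence $u \in \cl{G}$.

The last two assertions follow from $\cl{R} \subseteq \cl{G}$ and Proposition \ref{prop:recurrence}.
\end{proof}

\begin{corollary}\label{cor:larc}
Let $\cl{Z}$ be the center of the type {\rm I} summand of $\cl{M}$.
\begin{itemize}
    \item[(i)] Suppose $\dim\cl{Z} \leq 1$; for instance, $\cl{M}$ is a factor or is of type ${\rm II}_{1}$. Then $\cl{G} = U(\cl{M})$ if and only if LARC holds. In particular, LARC is necessary for strong $\cl{M}$-controllability, and is equivalent to it when $V_{0}$ has pure-point spectrum.
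    \item[(ii)] Suppose $\dim\cl{Z} \geq 2$, and consider any strongly $\cl{M}$-controllable system with pure-point drift. After adding suitable central elements of $\cl{M}$ to its Hamiltonians, the system retains both properties but fails LARC.
\end{itemize}
\end{corollary}
\begin{proof}
Since $\Tr_{\cl{Z}}$ is continuous and vanishes on commutators, $\Tr_{\cl{Z}}(\fr{l})$ is the real span of the $N+1$ elements $i\Tr_{\cl{Z}}V_{j}$. Thus LARC holds exactly when $\fr{su}(\cl{M}) \subseteq \fr{l}$ and these elements span $\fr{u}(\cl{Z})$. If $\dim\cl{Z} \leq 1$, the spanning condition is equivalent to condition (ii) of Theorem \ref{thm:criterion}. This proves (i).

If $\dim\cl{Z} = \infty$, the spanning condition never holds, and (ii) follows without changing the system. If $2 \leq \dim\cl{Z} < \infty$, then $\cl{M}_{\rm I}$ is finite-dimensional. Add self-adjoint elements of $\cl{Z}$ so that $\Tr_{\cl{Z}}V_{0}$ has rationally independent coordinates and $\Tr_{\cl{Z}}V_{j} = 0$ for $j \geq 1$. The drift still has pure-point spectrum. No iterated commutator has changed, so we still have $D\fr{l} = \fr{su}(\cl{M})$. By Kronecker's theorem and Theorem \ref{thm:criterion}, the new system is strongly $\cl{M}$-controllable. However, $\Tr_{\cl{Z}}(\fr{l})$ is one-dimensional, so LARC fails.
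\end{proof}

\section{Examples and further discussion}\label{sec:examples}
We close with two constructions which mark the limits of the preceding results. Each takes place in an algebra with a unital trace-preserving embedding into the hyperfinite ${\rm II}_{1}$ factor. Both can therefore be realized in every ${\rm II}_{1}$ factor.

\begin{example}[A topologically simple dynamical Lie algebra with $\fr{l} \neq \fr{g}$]\label{ex:fermions}
\rm Let $\kappa \in \{1, 2, \hdots, \infty\}$. We construct bounded Hamiltonians $V_{0}, V_{1}$, with $V_{0}$ having pure-point spectrum, such that $\fr{l}$ is topologically simple and
\begin{gather*}
    \fr{g} = \fr{l}\oplus i\bb{R}^{\kappa},
\end{gather*}
where $\bb{R}^{\infty}$ denotes the space of all real sequences. For $\kappa = 1$, the Hamiltonians generate the hyperfinite ${\rm II}_{1}$ factor. The use of an irrational central character is in the spirit of the non-integrable Banach--Lie algebras of Douady and Lazard \cite{dl}.

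Let $c_{1}, c_{2}, \hdots$ satisfy the canonical anticommutation relations, and let $\cl{A}$ be the unital ${\rm C}^{*}$-algebra generated by the products $c_{j}^{*}c_{k}$. For $0 < \beta < 1$, let $\omega_{\beta}$ be the gauge-invariant quasi-free state with covariance $\beta I$. We use two standard facts (see \cite{sv}). First, $\omega_{\beta}$ restricts to a trace on $\cl{A}$ whose GNS representation generates a hyperfinite ${\rm II}_{1}$ factor $\cl{N}_{\beta}$. Second, under $\omega_{\beta}$ the occupation numbers of any orthonormal family of modes are independent Bernoulli variables with mean $\beta$.

Choose $\kappa$ numbers $\beta_{m} \in [1/3, 2/3]$ such that $1, \beta_{1}, \beta_{2}, \hdots$ are rationally independent. Let $\cl{M} = \prod_{m}\cl{N}_{\beta_{m}}$, with any faithful normal tracial state. Write $\cl{C}$ for its center, and set $\hat{\beta} = (\beta_{m})_{m} \in \cl{C}$. For a matrix $h$ with finitely many non-zero entries, define
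\begin{gather*}
    X(h) := \sum_{j, k}h_{jk}c_{j}^{*}c_{k}-\Tr(h)\hat{\beta} \in \cl{M}.
\end{gather*}
The anticommutation relations and $\Tr[h, h'] = 0$ give $[X(h), X(h')] = X([h, h'])$.

Suppose $h$ is self-adjoint with eigenvalues $h_{j}$. In the $m$th summand, $X(h)$ has the law of $\sum_{j}h_{j}(\xi_{j}-\beta_{m})$, where the $\xi_{j}$ are independent Bernoulli variables with mean $\beta_{m}$. Hence $X(h)$ has trace zero in each summand. Computing second and fourth moments, we find
\begin{gather*}
    \tfrac{2}{9}\|h\|_{\rm HS}^{2} \leq \|X(h)\|_{2}^{2} \leq \tfrac{1}{4}\|h\|_{\rm HS}^{2}, \;\;\;\; \|X(h)\|_{4} \leq \|h\|_{\rm HS}.
\end{gather*}
So $X$ extends by continuity to a Lie homomorphism on the Hilbert--Schmidt operators, with the same properties. Let $\fr{u}_{2}$ be the Lie algebra of skew-adjoint Hilbert--Schmidt operators on $\ell^{2}$, which is topologically simple \cite{harpe}. The Paley--Zygmund inequality gives
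\begin{gather}\label{eqn:pz}
    d_{\|h\|_{\rm HS}/3}(X(h)) \geq \tfrac{1}{81}, \;\;\;\; 0 \neq h \in \fr{u}_{2}.
\end{gather}
Thus $X$ is an isomorphism of topological Lie algebras from $\fr{u}_{2}$ onto its image. In particular, $X(\fr{u}_{2})$ is complete, and so closed in $\fr{u}(\cl{M})$.

Let $e_{jk}$ denote the matrix units. Take $h_{0} = e_{11}$ and $h_{1} = \sum_{j \geq 1}2^{-j}(e_{j, j+1}+e_{j+1, j})$, and set
\begin{gather*}
    V_{0} := X(h_{0}) = c_{1}^{*}c_{1}-\hat{\beta}, \;\;\;\; V_{1} := X(h_{1}) = \sum_{j \geq 1}2^{-j}(c_{j}^{*}c_{j+1}+c_{j+1}^{*}c_{j}).
\end{gather*}
Both are bounded, and $V_{0}$ has pure-point spectrum. To find $\fr{l}$, we use the familiar argument for a chain accessed at one end (see \cite{bbbg}). The commutators $[h_{0}, h_{1}]$ and $[h_{0}, [h_{0}, h_{1}]]$ equal $\frac{1}{2}(e_{12}\mp e_{21})$. So the complex Lie algebra generated by $h_{0}, h_{1}$ contains $e_{12}$, $e_{21}$ and $e_{22} = e_{11}-[e_{12}, e_{21}]$, as well as $h_{1}$ with its first term removed. By induction it contains all matrix units. Therefore $\fr{l} = X(\fr{u}_{2})$.

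As $c_{1}^{*}c_{1}$ is a projection, $e^{2\pi inV_{0}} = e^{-2\pi in\hat{\beta}}$ for $n \in \bb{Z}$. By Kronecker's theorem, these unitaries are dense in $U(\cl{C}) = \bb{T}^{\kappa}$. It follows that $V_{0}, V_{1}$ generate $\cl{M}$, and that $\fr{g}$ contains $\fr{u}(\cl{C}) = i\bb{R}^{\kappa}$. Elements of $\fr{l}$ have trace zero in each summand, so $\fr{l}\cap\fr{u}(\cl{C}) = 0$.

Finally, let $x \in \fr{g}$. By Theorem \ref{thm:malcev}, conjugation by $\cl{G}$ preserves $x+\fr{l}$. It acts there by isometries of the complete Hilbert metric $\|y-y'\|_{2}$. For large $s$ we have
\begin{gather*}
    d_{2s}(uxu^{*}-x) \leq 2d_{s}(x) < \tfrac{1}{81}, \;\;\;\; u \in \cl{G},
\end{gather*}
so by (\ref{eqn:pz}) the orbit of $x$ is bounded. Its circumcenter commutes with $\cl{G}$, and hence lies in $\fr{u}(\cl{C})$. This proves $\fr{g} = \fr{l}\oplus\fr{u}(\cl{C})$. In particular, $\fr{l}$ is not the Lie algebra of any closed subgroup of $U(\cl{M})$.
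\end{example}

\begin{example}[Failure of the commutator series]\label{ex:series}
\rm We construct a bounded self-adjoint $A$ for which each of the following occurs with a suitable self-adjoint affiliated $B$:
\begin{itemize}
    \item[(a)] $d_{s}(B) = O(\log\log s/\log s)$, and the series (\ref{eqn:hadamard}) diverges for $a = iA$, $b = iB$;
    \item[(b)] $e^{2\pi iA}Be^{-2\pi iA}$ is not in the closed complex span of $\{\ad_{A}^{n}(B): \; n \geq 0\}$.
\end{itemize}

Let $\cl{M}$ be the tensor product of the hyperfinite factor $\bigotimes_{m \geq 1}M_{2}(\bb{C})$ with $L^{\infty}(\{\pm 1\}^{\bb{N}})$, the latter taken with Haar measure. Let $\epsilon_{m}$ be the coordinate functions on $\{\pm 1\}^{\bb{N}}$. Let $p_{m}$ be the projection ${\rm diag}(0, 1)$ in the $m$th leg. Identify the first $m$ legs with $M_{2^{m}}(\bb{C})$, and let $J_{m} \in M_{2^{m}}(\bb{C})$ be the matrix with all entries $1$. Given positive numbers $t_{m}$, set
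\begin{gather*}
    A := \sum_{m \geq 1}2^{-m}p_{m}, \;\;\;\; B := \sum_{m \geq 1}\epsilon_{m}t_{m}J_{m}.
\end{gather*}
The second series converges in measure, as $\rk(J_{m}) = 2^{-m}$.

Put $g(s) = e^{2\pi is}$ and $g(\ad_{A})x = e^{2\pi iA}xe^{-2\pi iA}$. Let $f$ be a linear combination of $g$ and a polynomial. Up to a term commuting with $M_{2^{m}}(\bb{C})$, the operator $A$ is the diagonal matrix with entries $j/2^{m}$, $0 \leq j < 2^{m}$. Therefore
\begin{gather*}
    f(\ad_{A})B = \sum_{m \geq 1}\epsilon_{m}t_{m}T_{m}(f), \;\;\;\; T_{m}(f) := \bigg[f\bigg(\frac{j-l}{2^{m}}\bigg)\bigg]_{0 \leq j, l < 2^{m}}.
\end{gather*}
Reversing the sign of $\epsilon_{m}$ is a trace-preserving automorphism of $\cl{M}$, which changes this sum by $2\epsilon_{m}t_{m}T_{m}(f)$. Hence
\begin{gather}\label{eqn:flip}
    d_{1}(t_{m}T_{m}(f)) \leq 2d_{1}(f(\ad_{A})B), \;\;\;\; m \geq 1.
\end{gather}
The left-hand side is the proportion of singular values of $T_{m}(f)$ which exceed $1/t_{m}$.

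We also note that, for a non-zero polynomial $P$ of degree $q < 2^{m}$,
\begin{gather}\label{eqn:rank}
    \text{the matrix } T_{m}(P) \text{ has rank } q+1.
\end{gather}
Indeed, $P(x-y) = \sum_{j, l \leq q}\gamma_{jl}x^{j}y^{l}$, where $\gamma_{jl} = 0$ for $j+l > q$ and $\gamma_{jl} \neq 0$ for $j+l = q$. So $\gamma$ is invertible, and $T_{m}(P) = W\gamma W^{T}$ for a Vandermonde matrix $W$ of full column rank.

\medskip

\noindent \textit{Construction for {\rm (a)}.} Write $k = 2^{m}$, and take $t_{m} = k^{3k}$. The sum of the first $m$ terms of $B$ has norm at most $mk^{3k+1} \leq k^{4k}$, and the remainder has rank at most $1/k$. So for $k^{4k} \leq s < (2k)^{8k}$ we have
\begin{gather*}
    d_{s}(B) \leq 1/k = O(\log\log s/\log s).
\end{gather*}

Let $f(s) = s^{k-1}/(k-1)!$. The $k\times k$ integer matrix $[(j-l)^{k-1}]$ is invertible by (\ref{eqn:rank}), so the product of its singular values is at least $1$. Its norm is at most $k^{k}$, and hence at least half of its singular values are at least $k^{-k}$. Dividing by $(k-1)!\,k^{k-1} < k^{2k}$, we see that at least half of the singular values of $T_{m}(f)$ exceed $1/t_{m}$. By (\ref{eqn:flip}),
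\begin{gather*}
    d_{1}\bigg(\frac{\ad_{A}^{k-1}(B)}{(k-1)!}\bigg) \geq \frac{1}{4}, \;\;\;\; k = 2, 4, 8, \hdots,
\end{gather*}
so the terms of the series do not tend to zero.

\medskip

\noindent \textit{Construction for {\rm (b)}.} Let $\cl{P}_{m}$ be the space of complex polynomials of degree less than $2^{m}$, with the supremum norm on $[-1, 1]$. We choose $1/4 = \delta_{0} \geq \delta_{1} \geq \cdots > 0$ recursively. Given $\delta_{m-1}$, put $\eta_{m} = 4^{-m}\delta_{m-1}$, and take $\delta_{m}$ so small that the following holds:
\begin{itemize}
    \item[$(*)$] if $Q \in \cl{P}_{m}$, $\|Q\| \leq 2$, and at most $2^{m-1}$ singular values of $T_{m}(Q)$ exceed $2\delta_{m}$, then $Q$ is within distance $\eta_{m}$ of $\cl{P}_{m-1}$.
\end{itemize}
This is possible by compactness. Otherwise, as $\delta_{m} \rightarrow 0$, counterexamples would accumulate at some $Q \in \cl{P}_{m}\setminus\cl{P}_{m-1}$ for which $T_{m}(Q)$ has rank at most $2^{m-1}$, contrary to (\ref{eqn:rank}). Set $t_{m} = 1/\delta_{m}$, and note that
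\begin{gather}\label{eqn:errors}
    \sum_{j > m}\eta_{j} \leq \tfrac{1}{3}4^{-m}\delta_{m}, \;\;\;\; m \geq 0.
\end{gather}

We claim that $d_{1}((P-g)(\ad_{A})B) \geq 1/4$ for every polynomial $P$, which proves (b). Suppose not. By (\ref{eqn:flip}), fewer than $2^{m-1}$ singular values of $T_{m}(P-g)$ exceed $\delta_{m}$, for every $m \geq 1$. For $m = 1$ this says $\|T_{1}(P-g)\| \leq \delta_{1}$, and so
\begin{gather}\label{eqn:values}
    |P(0)-1| \leq \tfrac{1}{4}, \;\;\;\; |P(\tfrac{1}{2})+1| \leq \tfrac{1}{4}.
\end{gather}
Moreover, as $T_{m}(g)$ has rank one, at most $2^{m-1}$ singular values of $T_{m}(P)$ exceed $\delta_{m}$.

Let $L = \max(1, \|P\|)$. By downward induction on $m$, we find $Q_{m} \in \cl{P}_{m}$ with
\begin{gather*}
    \|Q_{m}-P/L\| \leq \sum_{j > m}\eta_{j}.
\end{gather*}
For large $m$, take $Q_{m} = P/L$. If $Q_{m}$ has been found and $m \geq 1$, then (\ref{eqn:errors}) gives $\|Q_{m}\| \leq 2$ and
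\begin{gather*}
    \|T_{m}(Q_{m}-P/L)\| \leq 2^{m}\|Q_{m}-P/L\| \leq \delta_{m}.
\end{gather*}
Thus $(*)$ applies to $Q_{m}$ and yields $Q_{m-1}$.

The induction ends with a constant $Q_{0}$ such that $\|Q_{0}-P/L\| \leq 1/12$. Hence $|P(s)-P(0)| \leq L/6$ on $[-1, 1]$. By (\ref{eqn:values}), $L \leq 5/4+L/6$, that is, $L \leq 3/2$. But then $|P(\frac{1}{2})-P(0)| \leq 1/4$, which contradicts (\ref{eqn:values}).
\end{example}

\begin{remark}
\rm Take $A, B$ as in Example \ref{ex:series}(b), set $a = 2\pi iA$, and let $E$ be the closed real span of the operators $\ad_{a}^{n}(iB)$, $n \geq 0$. Then $E$ is invariant under $\ad_{a}$, but not under conjugation by $e^{a}$. So invariance under $\ad_{b}$ cannot be dropped from Corollary \ref{cor:invariance}. Furthermore,
\begin{gather*}
    \bigg\{\begin{bmatrix} ta & x \\ 0 & ta\end{bmatrix}: \; t \in \bb{R}, \; x \in E\bigg\}
\end{gather*}
is a closed real Lie subalgebra of $L^{0}(M_{2}(\cl{M}))$ which is not normalized by the exponential of its bounded skew-adjoint element $a\oplus a$. Thus Theorem \ref{thm:malcev}(i) does not extend to closed Lie algebras of arbitrary affiliated operators.
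\end{remark}

\begin{remark}
\rm In finite dimensions, and in Example \ref{ex:fermions}, $\fr{g}$ is the sum of $\fr{l}$ and the center of $\fr{g}$. We do not know whether this sum is dense in $\fr{g}$ for every system of affiliated Hamiltonians.
\end{remark}

\end{document}
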